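# Doubling the Max-Distance Rate: Optimal Selection Rules for Sketch-and-Project

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gower, Molitor, Moorman and Needell proved that sketch-and-project with the max-distance rule reduces the squared error by a factor $1-\sigma_\infty^2$ per iteration. We show that on ill-conditioned systems this rate can be doubled by changing only the choice of sketch. We give 1) a deterministic *averaged-residual rule*, which reads only the sketched residuals and has the same order of cost per iteration as max-distance. With $q$ sketches it attains the factor $1-(2-o(1))\sigma_\infty^2$ as $\sigma_\infty^2q\log q\to0$. We then give 2) an idealized *look-ahead rule* with factor $1-(\frac{2q}{q-1}-o(1))\sigma_\infty^2$, and 3) lower bounds. No selection rule improves the constant $\frac{2q}{q-1}$, the constant for max-distance is exactly $1$, and some ill-conditioning is necessary for any gain. These results determine the best worst-case rate of adaptive sampling to first order.

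## 1 Introduction

Let $Ax=b$ be a consistent linear system with $A\in\mathbb R^{m\times n}$, and let $B\in\mathbb R^{n\times n}$ be symmetric positive definite. The goal is to approximate
$$x^*=\operatorname{argmin}\{\|x\|_B: Ax=b\},\qquad \|x\|_B^2=\langle x,Bx\rangle .$$

### 1.1 Sketch-and-project methods

Fix sketching matrices $S_1,\dots,S_q\in\mathbb R^{m\times\tau}$ with $q\ge2$. An iteration of the method of Gower and Richtárik [8] picks an index $i_k$ and sets
$$x^{k+1}=\operatorname{argmin}\{\|x-x^k\|_B: S_{i_k}^\top Ax=S_{i_k}^\top b\}.\tag{1}$$
The Kaczmarz method, coordinate descent and their block versions all have this form. The *sketched loss* $f_i(x)$ is the squared $B$-distance from $x$ to the solution set of the $i$th sketched system. Convergence is measured by
$$\sigma_\infty^2=\min_x\frac{\max_i f_i(x)}{\|x-x^*\|_B^2},\qquad \sigma_p^2=\min_x\frac{\sum_ip_if_i(x)}{\|x-x^*\|_B^2}\le\sigma_\infty^2,$$
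where $x\neq x^*$ ranges over $\operatorname{Range}(B^{-1}A^\top)$ and $p$ is a probability vector. We write $u$ for the uniform distribution.

### 1.2 Sampling of indices

#### 1.2.1 Sampling for the Kaczmarz method

Strohmer and Vershynin [18] obtained the factor $1-\sigma_p^2$ for sampling by squared row norms. The max-distance rule, which maximizes $f_i(x^k)$, goes back to Motzkin and Schoenberg [13]. Nutini et al. [16] gave the factor $1-\sigma_\infty^2$ for it. Later refinements use the fact that the last equation is already satisfied [1, 20], or the concentration of the residuals along the run [3, 9].

#### 1.2.2 Sampling for coordinate descent

Here max-distance is the Gauss–Southwell rule, and $\sigma_\infty^2$ is a strong convexity constant in the $\ell_1$ norm [15]. For uniform sampling, Lu and Xiao [12, Theorem 1], extending an argument of Nesterov [14], proved a linear rate with factor
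$$1-\frac{2\sigma_u^2}{1+q\sigma_u^2}.$$
This is the closest precedent for our factor of two. It does not improve the greedy rate in general, because $\sigma_u^2$ can be smaller than $\sigma_\infty^2$ by a factor of order $q$.

#### 1.2.3 Sampling for sketch-and-project

For arbitrary sketches, Gower, Molitor, Moorman and Needell [7, Theorem 8] proved that the max-distance rule satisfies
$$\|x^k-x^*\|_B^2\le(1-\sigma_\infty^2)^k\|x^0-x^*\|_B^2 .\tag{2}$$
Borodin and Kopecká [2, Remark 2] give the same estimate for remotest projections in Hilbert space. The authors of [7] observe that an optimal adaptive rule would have to account for the effect of each choice on later iterates, and they do not determine one.

Theorem 11 of [7] also states the factor $1-2\sigma_u^2$ for sampling proportionally to the sketched losses. That statement is incorrect (see Section 6.4), and we do not use it.

Momentum methods such as [6] change the update (1) and can be faster than any rule considered here. Our subject is the selection problem of [7], in which the update is fixed.

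## 2 Contributions

### 2.1 Key quantity: the time constant

A rule has *time constant* $\Lambda$ if its squared error is bounded by a constant times $(1+1/\Lambda)^{-k}$. For large $\Lambda$, it then takes about $\Lambda\log(1/\eta)$ iterations to reduce the squared error by a small factor $\eta$. The bound (2) has $\Lambda=\sigma_\infty^{-2}-1$. Throughout, $\gamma=q/(q-1)$.

### 2.2 The averaged-residual rule

Our main result, Theorem 5, gives for every $\epsilon\in(0,1/20]$ a deterministic rule with
$$\Lambda=\frac{1+12\epsilon}{2\sigma_\infty^2}+\frac{11\,q\log q}{\epsilon^7}.$$
The rule stores two moving averages of quantities that max-distance already computes. It does not need to know $\sigma_\infty$, and it makes no further access to $A$.

### 2.3 The look-ahead rule

If the cost of selection is ignored, Theorem 7 gives
$$\Lambda=\frac{1}{2\gamma}\Big(\frac1{\sigma_\infty}+\sqrt\nu\Big)^2,\qquad \nu\le\min\{q,\operatorname{rank}A\}.$$
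This is smaller than the time constant of (2) as soon as $\nu\sigma_\infty^2\le1/10$.

### 2.4 Optimality

There are systems on which every index sequence has $\Lambda\ge\frac1{2\gamma\sigma_\infty^2}-1$ (Theorem 8). So the look-ahead rule has the optimal leading term for each $q$. The averaged-residual rule approaches the best leading term that is independent of $q$.

A better analysis of max-distance cannot give this gain, since its true time constant can be as large as $\sigma_\infty^{-2}-4$ (Theorem 9). Fixed distributions cannot give it either (Proposition 10). Finally, no gain is possible uniformly over all systems (Theorem 11).

### 2.5 Consequences and future work

On ill-conditioned systems, the greedy choice is suboptimal by exactly the factor $2\gamma$ in the worst case. The additive term in Theorem 5 is very large, and we have not optimized it or run experiments. The example in Theorem 8 uses sketch size $q-1$. For sketch size one, our results place the optimal factor between $2\gamma$ and $4$, and its exact value remains open when $q\ge3$.

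## 3 Notation

We write $\|\cdot\|$ for the Euclidean norm, $\Delta_q$ for the probability simplex, and $\sigma=\sigma_\infty$. We assume throughout that $\sigma>0$ and $x^0\in\operatorname{Range}(B^{-1}A^\top)$.

An *array* is a list $c=(c_1,\dots,c_q)$ of vectors in $\mathbb R^\tau$. For arrays, set
$$\langle c,c'\rangle=\sum_i\langle c_i,c_i'\rangle,\qquad \|c\|_s=\Big(\sum_i\|c_i\|^s\Big)^{1/s},\qquad\|c\|_\infty=\max_i\|c_i\|.$$
The array $[c]_i$ agrees with $c$ in block $i$ and is zero elsewhere.

As in [7], choose square matrices $C_i$ with $C_iC_i^\top=(S_i^\top AB^{-1}A^\top S_i)^\dagger$. The *sketched residuals* form the array $R^k$ with blocks
$$R_i^k=C_i^\top S_i^\top(Ax^k-b).$$
We also use
$$e^k=B^{1/2}(x^k-x^*),\quad Q_i=B^{-1/2}A^\top S_iC_i,\quad Z_i=Q_iQ_i^\top,\quad \mathcal V=\operatorname{Range}(B^{-1/2}A^\top).$$

### 3.1 Organization

Section 4 explains the source of the factor two. Section 5 defines the rules, and Section 6 proves the upper and lower bounds. Sections 7 and 8 treat costs and special cases. Two elementary lemmas are proved in the appendix.

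## 4 Geometric viewpoint and motivational analysis

We first collect standard facts from [7, Lemmas 1, 2, 4 and 9].

**Lemma 1.** *Each $Z_i$ is an orthogonal projection onto a subspace of $\mathcal V$. For any choice of indices, $e^k\in\mathcal V$, $R_i^k=Q_i^\top e^k$, and $f_i(x^k)=\|Z_ie^k\|^2=\|R_i^k\|^2$. Moreover,*
$$e^{k+1}=(I-Z_{i_k})e^k=e^k-Q_{i_k}R^k_{i_k},\qquad \|e^{k+1}\|^2=\|e^k\|^2-\|R_{i_k}^k\|^2,\qquad Z_{i_k}e^{k+1}=0 .$$

*Proof.* With $G=B^{-1/2}A^\top S_i$, we have $Z_i=G(G^\top G)^\dagger G^\top$, the orthogonal projection onto $\operatorname{Range}(G)$. In the variable $B^{1/2}(x-x^*)$, the update (1) is the orthogonal projection onto $\operatorname{Null}(G^\top)$. The least-norm solution lies in $\operatorname{Range}(B^{-1}A^\top)$, so $e^0\in\mathcal V$. All the claims follow. ∎

In this notation, $\sigma$ is the largest number such that
$$\max_i\|Q_i^\top v\|\ge\sigma\|v\|\qquad\text{for all }v\in\mathcal V.\tag{3}$$

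The max-distance rule is greedy for $\|e^k\|$. The next lemma describes the progress available in a different norm.

**Lemma 2.** *For arrays $W\ne0$ and $R$, and any $\alpha>0$,*
$$\min_i\|W-\alpha[R]_i\|_1^2\le\|W\|_1^2-2\alpha\langle W,R\rangle+\alpha^2q\|R\|_\infty^2 .$$

*Proof.* Let $p_j=\|W_j\|/\|W\|_1$, and let $\mathcal I$ be the support of $p$. By Cauchy–Schwarz, every array $X$ supported on $\mathcal I$ satisfies $\|X\|_1^2\le\sum_{j\in \mathcal I}\|X_j\|^2/p_j$, with equality for $X=W$. Hence, for $i\in \mathcal I$,
$$\|W-\alpha[R]_i\|_1^2\le\|W\|_1^2+\frac{-2\alpha\langle W_i,R_i\rangle+\alpha^2\|R_i\|^2}{p_i}.$$
Multiply by $p_i$ and sum over $\mathcal I$. ∎

The following remarks are only motivation. By duality, (3) gives a decomposition $e^k=\sum_iQ_iW_i$ with $\|W\|_1\le\|e^k\|/\sigma$. A step with index $i$ replaces $W$ by $W-[R^k]_i$, and
$$\langle W,R^k\rangle=\|e^k\|^2\ge\sigma^2\|W\|_1^2 .$$
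Apart from its last term, Lemma 2 therefore contracts $\|W\|_1^2$ by $1-2\sigma^2$.

There are two obstacles. The decomposition is unknown, and the last term may be large. We address the first by building a substitute for $W$ from past residuals. We address the second by taking a max-distance step whenever a residual is unusually large.

## 5 Selection rules

### 5.1 The averaged-residual rule

Fix $\epsilon\in(0,1/20]$ and set
$$s=\frac{2\log q}{\log(1+\epsilon)},\qquad\alpha=\frac{\epsilon^3}{q},\qquad\beta=\frac{\epsilon^2\alpha}{5s}.\tag{4}$$
Thus $s>2$ and $q^{2/s}=1+\epsilon$. Let $J$ be the gradient of $\frac12\|\cdot\|_s^2$, that is,
$$J(c)_i=\Big(\frac{\|c_i\|}{\|c\|_s}\Big)^{s-2}c_i,\qquad J(0)=0 .$$

> **Algorithm 1** (Averaged-Residual Sketch-and-Project)
>
> Start with zero arrays $c^0$ and $Y^0$. For $k=0,1,2,\dots$:
>
> 1. Set $c^{k+1}=(c^k+\beta R^k)/(1+\beta)$.
> 2. Set $W^k=2J(c^{k+1})-Y^k/(1+\alpha)$.
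> 3. If $\|W^k\|_1\le\epsilon\|R^k\|_\infty$, choose $i_k$ to maximize $\|R_i^k\|$. Otherwise choose $i_k$ to maximize $\|W_i^k\|-\|W_i^k-\alpha R_i^k\|$.
> 4. Compute $x^{k+1}$ by (1).
> 5. Set $Y^{k+1}=Y^k/(1+\alpha)+\alpha[R^k]_{i_k}$.

Ties are broken arbitrarily. The array $c$ is a slow average of the residuals, and $J(c)$ concentrates on its largest blocks. The array $Y$ is a faster average of the steps actually taken. The rule steers $Y$ toward the target $2J(c)$.

The map $J$ is familiar from $p$-norm online learning [5]. Choosing indices to reduce a running discrepancy resembles herding [19].

### 5.2 The look-ahead rule

For $p\in\Delta_q$, regard $M_p=\sum_ip_iZ_i$ as an operator on $\mathcal V$. Let $\nu$ be the least number for which some $p^0\in\Delta_q$ satisfies
$$Z_i\preceq\nu M_{p^0}\quad\text{for all }i .$$
Put $\theta=\sigma\sqrt\nu/(1+\sigma\sqrt\nu)$ and $\mathcal P=\theta p^0+(1-\theta)\Delta_q$. Since $\sigma>0$, the operator $M_p$ is invertible for every $p\in\mathcal P$. For $e\in\mathcal V$ and an index $l$, define
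$$H_p(e)=\langle e,M_p^{-1}e\rangle+\frac\nu\theta\|e\|^2,\qquad \Phi_p(e,l)=H_p(e)+2\gamma(1-p_l)\|e\|^2 .$$
The look-ahead rule is
$$i_k\in\operatorname*{argmin}_i\ \min_{p\in\mathcal P}\Phi_p\big((I-Z_i)e^k,\,i\big).\tag{5}$$
Evaluating (5) uses the error $e^k$, so this is not a practical rule. Its purpose is to identify the best achievable rate.

## 6 Convergence

### 6.1 Important spectral constants

The next two lemmas are classical arguments from optimal design, going back to Kiefer and Wolfowitz [11] and to Elfving [4]. They are needed only for the look-ahead rule.

**Lemma 3.** *We have $1\le\nu\le\min\{q,\operatorname{rank}A\}$.*

*Proof.* The lower bound holds because $M_p\preceq I$. The uniform distribution gives $\nu\le q$. Now let $p$ maximize $\det M_p$ over $\Delta_q$. The derivative of $\log\det M_p$ toward the $i$th vertex is nonpositive, so
$$\operatorname{tr}(M_p^{-1/2}Z_iM_p^{-1/2})\le\dim\mathcal V=\operatorname{rank}A .$$
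Hence $Z_i\preceq(\operatorname{rank}A)M_p$. ∎

**Lemma 4.** *Let $\Gamma=(1/\sigma+\sqrt\nu)^2$. Then $\min_{p\in\mathcal P}H_p(e)\le\Gamma\|e\|^2$ for every $e\in\mathcal V$.*

*Proof.* We have $\langle e,M_p^{-1}e\rangle=\sup_{v\in\mathcal V}\{2\langle e,v\rangle-\langle v,M_pv\rangle\}$. The expression in braces is continuous, concave in $v$ and affine in $p$, and $\mathcal P$ is compact and convex. By the minimax theorem [17] and (3),
$$\min_{p\in\mathcal P}\langle e,M_p^{-1}e\rangle\le\sup_{v}\big\{2\langle e,v\rangle-(1-\theta)\sigma^2\|v\|^2\big\}=\frac{\|e\|^2}{(1-\theta)\sigma^2}.$$
Our choice of $\theta$ gives $\frac1{(1-\theta)\sigma^2}+\frac\nu\theta=\Gamma$. ∎

### 6.2 Averaged-residual selection

**Theorem 5.** *For every $\epsilon\in(0,1/20]$ and every $k\ge0$, the iterates of Algorithm 1 satisfy*
$$\|x^k-x^*\|_B^2\le3\Big(1+\frac1\Lambda\Big)^{-k}\|x^0-x^*\|_B^2,\qquad \Lambda=\frac{1+12\epsilon}{2\sigma_\infty^2}+\frac{11\,q\log q}{\epsilon^7}.$$
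*In particular, $\Lambda\le(1+13\epsilon)/(2\sigma_\infty^2)$ whenever $\sigma_\infty^2q\log q\le\epsilon^8/22$.*

The proof uses three auxiliary sequences:
$$z^0=0,\quad z^{k+1}=\frac{z^k+\beta e^k}{1+\beta},\qquad v^k=e^k+\frac1\alpha\sum_iQ_iY_i^k,\qquad X^k=2J(c^k)-Y^k .$$
By induction, $z^k\in\mathcal V$ and $c_i^k=Q_i^\top z^k$. Define the potential
$$V_k=\|v^k\|^2+\frac1\alpha\|X^k\|_1^2+\frac2\beta\|c^k\|_s^2+6\epsilon\|e^k\|^2+\epsilon\|z^k-e^k\|^2 .$$
Fix $k$. We drop the superscript $k$, mark quantities at time $k+1$ by a plus sign, and abbreviate
$$i=i_k,\quad \tilde Y=\frac{Y}{1+\alpha},\quad h=\|c^+\|_s,\quad w=\|W\|_1,\quad N=\|R\|_\infty,\quad \delta=\|R_i\| .$$
Then $W=2J(c^+)-\tilde Y$ and $X^+=W-\alpha[R]_i$.

**Lemma 6.** *We have $V_k-V_{k+1}\ge D$, where*
$$D=(2-7\epsilon)h^2+2\alpha\|v^+-e\|^2+2\epsilon\beta\|z^+-e\|^2+\epsilon w^2+\epsilon\delta^2 .$$

*Proof.* We bound the change in each term of the potential.

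*Step 1: the vector $v$.* The projection subtracts $Q_iR_i$ from $e$, and the update of $Y$ adds it back to $v$. Thus $v^+=e+\alpha^{-1}\sum_jQ_j\tilde Y_j$, and
$$v-v^+=\sum_jQ_j\tilde Y_j=\alpha(v^+-e).$$
By convexity and $Q_j^\top e=R_j$,
$$\|v^+\|^2-\|v\|^2\le2\langle v^+,v^+-v\rangle=-2\alpha\|v^+-e\|^2-2\langle\tilde Y,R\rangle.\tag{6}$$

*Step 2: the average $c$.* We have $c^+-c=\beta(R-c^+)$ and $\langle J(c^+),c^+\rangle=h^2$. By convexity,
$$\frac2\beta\big(\|c^+\|_s^2-\|c\|_s^2\big)\le\frac4\beta\langle J(c^+),c^+-c\rangle=4\langle J(c^+),R\rangle-4h^2.\tag{7}$$

*Step 3: from $X$ to $W$.* The definitions give
$$X=(1+\alpha)W-2\alpha J(c^+)-2\big(J(c^+)-J(c)\big).$$
By Lemma 12 and (4), we have $\|J(c^+)\|_1\le\sqrt{1+\epsilon}\,h$ and
$$\|J(c^+)-J(c)\|_1\le s(1+\epsilon)\beta(N+h)\le\tfrac14\epsilon^2\alpha(N+h).$$
Hence $\|X\|_1-w\ge\alpha\big(w-2\sqrt{1+\epsilon}\,h-\tfrac12\epsilon^2(N+h)\big)$. Since $w^2-\|X\|_1^2\le2w(w-\|X\|_1)$, we obtain
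$$\frac{w^2-\|X\|_1^2}\alpha\le-2w^2+\big(4\sqrt{1+\epsilon}+\epsilon^2\big)hw+\epsilon^2wN.\tag{8}$$

*Step 4: the selection.* We claim that
$$\frac{\|X^+\|_1^2-w^2}\alpha+2\langle W,R\rangle+\epsilon^2wN\le2\epsilon w^2+5\epsilon\delta^2.\tag{9}$$

Suppose first that $w\le\epsilon N$, so that $\delta=N$. We have $\|X^+\|_1\le w+\alpha N$ and $\langle W,R\rangle\le wN$. The left side of (9) is therefore at most
$$(4+\epsilon^2)wN+\alpha N^2\le(4\epsilon+\epsilon^3+\alpha)\delta^2\le5\epsilon\delta^2 .$$

Suppose now that $w>\epsilon N$. Then $W\neq0$, and the algorithm chooses $i$ to minimize $\|W-\alpha[R]_i\|_1$. By Lemma 2, the left side of (9) is at most $\alpha qN^2+\epsilon^2wN\le2\epsilon w^2$. This proves (9).

*Step 5: the lag $z-e$.* Since $Q_i^\top(z^+-e)=c_i^+-R_i$ and $\|Q_iR_i\|=\|R_i\|$,
$$\|z^+-e^+\|^2=\|z^+-e\|^2+2\langle c_i^+,R_i\rangle-\|R_i\|^2\le\|z^+-e\|^2+h^2.\tag{10}$$
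Also $z-e=(1+\beta)(z^+-e)$. Therefore
$$\|z^+-e^+\|^2-\|z-e\|^2\le h^2-2\beta\|z^+-e\|^2.\tag{11}$$

*Step 6: summation.* Add (6)–(9), $\epsilon$ times (11), and $6\epsilon$ times the identity $\|e^+\|^2-\|e\|^2=-\delta^2$. The inner products with $R$ cancel because $W=2J(c^+)-\tilde Y$. The terms $\epsilon^2wN$ cancel as well. This leaves
$$\begin{aligned}V_k-V_{k+1}\ge{}&2\alpha\|v^+-e\|^2+2\epsilon\beta\|z^+-e\|^2+\epsilon\delta^2\\&+(4-\epsilon)h^2+(2-2\epsilon)w^2-\big(4\sqrt{1+\epsilon}+\epsilon^2\big)hw .\end{aligned}$$
For $\epsilon\le1/20$,
$$\big(4\sqrt{1+\epsilon}+\epsilon^2\big)^2\le16+17\epsilon\le4(2+6\epsilon)(2-3\epsilon).$$
So the subtracted term is at most $(2+6\epsilon)h^2+(2-3\epsilon)w^2$, which gives the lemma. ∎

*Proof of Theorem 5.* We compare $\|e\|^2$ and $V_{k+1}$ with $D$. Applying (3) to $z^+$ gives $\|z^+\|\le\|c^+\|_\infty/\sigma\le h/\sigma$. Hence both $\|e\|$ and $\|v^+\|$ are at most
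$$h/\sigma+\|z^+-e\|+\|v^+-e\| .$$
By Cauchy–Schwarz,
$$\max\{\|e\|^2,\|v^+\|^2\}\le\Lambda_0D,\qquad\Lambda_0=\frac1{(2-7\epsilon)\sigma^2}+\frac1{2\epsilon\beta}+\frac1{2\alpha}.\tag{12}$$
Thus $\|v^+\|^2+6\epsilon\|e^+\|^2\le(1+6\epsilon)\Lambda_0D$.

By $\|X^+\|_1\le w+\alpha\delta$ and (10), the other three terms of $V_{k+1}$ sum to at most
$$\frac2\alpha w^2+2\alpha\delta^2+\Big(\frac2\beta+\epsilon\Big)h^2+\epsilon\|z^+-e\|^2\le\frac2\beta D .$$
The last inequality holds term by term, since $\beta\le\epsilon\alpha$. Therefore $V_{k+1}\le\big((1+6\epsilon)\Lambda_0+2/\beta\big)D$.

For $\epsilon\le1/20$ we have $\frac{1+6\epsilon}{2-7\epsilon}\le\frac{1+12\epsilon}2$ and $s\le2.1\,\epsilon^{-1}\log q$. Moreover,
$$(1+6\epsilon)\Big(\frac1{2\epsilon\beta}+\frac1{2\alpha}\Big)+\frac2\beta\le\frac1{\epsilon\beta}=\frac{5sq}{\epsilon^6}\le\frac{11\,q\log q}{\epsilon^7}.$$
So $(1+6\epsilon)\Lambda_0+2/\beta\le\Lambda$. With (12) and Lemma 6, this yields
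$$\max\{V_{k+1},(1+6\epsilon)\|e^k\|^2\}\le\Lambda(V_k-V_{k+1}).$$
Finally, $V_0=(1+7\epsilon)\|e^0\|^2$. Apply Lemma 13 with $U_k=V_k/(1+6\epsilon)$ and $E_k=\|e^k\|^2$. ∎

### 6.3 Look-ahead selection

**Theorem 7.** *For every $k\ge0$, the iterates of the rule (5) satisfy*
$$\|x^k-x^*\|_B^2\le3\left(1+\frac{2\gamma\sigma_\infty^2}{(1+\sigma_\infty\sqrt\nu)^2}\right)^{-k}\|x^0-x^*\|_B^2 .$$

For fixed $p$, the function $H_p$ is a weighted form of the potential in [12, 14]. Minimizing over $p$ replaces $\sigma_p$ by $\sigma_\infty$. The extra term in $\Phi_p$ exploits the fact that repeating an index does nothing, as in [1, 7, 20].

*Proof.* Let $p\in\mathcal P$ and $e\in\mathcal V$. From $Z_i\preceq(\nu/\theta)M_p$ we get $\|M_p^{-1/2}Z_i\|^2\le\nu/\theta$, and hence $\langle Z_ie,M_p^{-1}Z_ie\rangle\le(\nu/\theta)\|Z_ie\|^2$. Expanding $H_p$ then gives
$$H_p(e-Z_ie)\le H_p(e)-2\langle e,M_p^{-1}Z_ie\rangle .$$
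Consequently $\sum_ip_iH_p(e-Z_ie)\le H_p(e)-2\|e\|^2$. Since $\gamma\sum_ip_i(1-p_i)\le1$ and $\|e-Z_ie\|\le\|e\|$,
$$\sum_ip_i\Phi_p(e-Z_ie,i)\le H_p(e).\tag{13}$$

Let $E_k=\|e^k\|^2$. For $k\ge1$, let $F_k=\min_{p\in\mathcal P}\Phi_p(e^k,i_{k-1})$. By (5), we have $F_{k+1}\le\Phi_p(e^k-Z_ie^k,i)$ for every $i$ and every $p\in\mathcal P$. Thus (13) and Lemma 4 give
$$F_{k+1}\le\Gamma E_k\qquad(k\ge0).\tag{14}$$

Now let $k\ge1$, put $l=i_{k-1}$, and let $p$ attain the minimum defining $F_k$. Since $Z_le^k=0$, the term $i=l$ in (13) equals $p_lF_k$. Hence
$$p_lF_k+(1-p_l)F_{k+1}\le H_p(e^k)=F_k-2\gamma(1-p_l)E_k .$$
If $p_l<1$, it follows that
$$F_k-F_{k+1}\ge2\gamma E_k.\tag{15}$$
If $p_l=1$, then $Z_l=M_p$ is invertible on $\mathcal V$. In that case $e^k=0$ and (15) is trivial.

Define $F_0=F_1+2\gamma E_0$, so that (15) also holds for $k=0$. Put $U_k=F_k/\Gamma$ and $\Lambda=\Gamma/(2\gamma)$. By (14) and (15),
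$$U_{k+1}\le E_k\le\Lambda(U_k-U_{k+1}),\qquad U_0\le(1+1/\Lambda)E_0 .$$
Lemma 13 completes the proof. ∎

### 6.4 Lower bounds

In all the examples, $B=I$, $b=0$, and $A$ has full column rank. Thus $e^k=x^k$ and $\mathcal V=\mathbb R^n$. Any family of orthogonal projections $Z_i$ of equal rank is realized by taking $A=I$ and letting the columns of $S_i$ be a basis of $\operatorname{Range}(Z_i)$.

The first example is a regular simplex, the extremal configuration in Jung's theorem [10].

**Theorem 8.** *For every $q\ge2$ and $0<t<\gamma^{-1/2}$, there are a system with $q$ sketches and $\sigma_\infty=t$, and a starting point, such that every index sequence satisfies*
$$\|x^k-x^*\|_B^2\ge(1-\gamma\sigma_\infty^2)^{2k}\|x^0-x^*\|_B^2\qquad\text{for all }k .$$

*Proof.* Put $\varrho=1-\gamma t^2\in(0,1)$. Choose unit vectors $g_1,\dots,g_q\in\mathbb R^q$ with $\langle g_i,g_j\rangle=\varrho$ for $i\ne j$, and let $Z_i=I-g_ig_i^\top$.

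The largest eigenvalue of $\sum_ig_ig_i^\top$ is $1+(q-1)\varrho$, with eigenvector $\sum_ig_i$. Hence $\sigma_u^2=(1-\varrho)/\gamma=t^2$. All sketched losses are equal at this eigenvector, so $\sigma_\infty^2=t^2$ as well.

Start at $x^0=g_1$. A step with index $i$ maps $g_j$ to $\varrho g_i$ if $j\ne i$, and it fixes $g_i$. Therefore $\|x^k\|\ge\varrho^k$. ∎

Let $\rho_{\rm opt}(q,\sigma)$ be the best asymptotic factor $\limsup_k\|e^k\|^{2/k}$ over index sequences, for the worst starting point and the worst system with $q$ sketches and $\sigma_\infty=\sigma$. Theorems 7 and 8 give
$$\rho_{\rm opt}(q,\sigma)=1-\frac{2q}{q-1}\,\sigma^2\big(1+O(\sigma\sqrt q)\big)\qquad\text{as }q\sigma^2\to0 .$$
The max-distance rule does not attain this value.

**Theorem 9.** *There are $4\times3$ Kaczmarz systems with arbitrarily small $\sigma_\infty$, and starting points, for which the max-distance iterates satisfy*
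$$\|x^k-x^*\|^2\ge\Big(1-\frac{\sigma_\infty^2}{1-3\sigma_\infty^2}\Big)^k\|x^0-x^*\|^2\qquad\text{for all }k .$$
*Repeating rows gives the same conclusion for every $q\ge4$.*

*Proof.* For $0<\phi\le\pi/12$, take the unit rows
$$(\sin\phi,\pm\cos\phi,0),\qquad(\sin2\phi,0,\pm\cos2\phi).$$
Testing with $(1,0,0)$ gives $\sigma\le\sin2\phi\le1/2$. If $\|Av\|_\infty\le1$, then $|v_1|\le1/\sin2\phi$, $|v_2|\le1/\cos\phi$ and $|v_3|\le1/\cos2\phi$. Hence $\sigma^{-2}\le(\sin2\phi)^{-2}+3$, which means $\sin^22\phi\le\sigma^2/(1-3\sigma^2)$.

Let $g_\pm=(\cos\phi,\pm\sin\phi,0)$. At either point, the distances to the first two hyperplanes are $0$ and $\sin2\phi$ in some order. The distances to the other two both equal $\sin2\phi\cos\phi$, which is smaller than $\sin 2\phi$. The max-distance step is therefore unique, and it maps $g_\pm$ to $\cos(2\phi)\,g_\mp$. Starting at $g_+$ gives $\|x^k\|^2=(1-\sin^22\phi)^k$. ∎

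**Proposition 10.** *For every $d\ge1$ there is a $q$ with the following property. For each $0<t\le1/2$, some Kaczmarz system with $q$ rows has $t/2\le\sigma_\infty\le t$, while every fixed distribution has a starting point with*
$$\mathbb E\|x^k-x^*\|^2\ge(1-t^2/d)^{2k}\|x^0-x^*\|^2\qquad\text{for all }k .$$

*Proof.* Choose a finite set $\mathcal N$ of unit vectors in $\mathbb R^d$ such that $\max_{a\in\mathcal N}|\langle a,v\rangle|\ge\|v\|/2$ for all $v$. Use the rows $(ta,\pm\sqrt{1-t^2})$ for $a\in\mathcal N$. The largest residual at $(v,\zeta)$ is $t\max_a|\langle a,v\rangle|+\sqrt{1-t^2}\,|\zeta|$, so $t/2\le\sigma\le t$.

For any $p$, the leading $d\times d$ block of $M_p$ has trace $t^2$. Thus $M_p$ has an eigenvalue at most $t^2/d$. Start at a corresponding eigenvector, and use $\mathbb Ex^k=(I-M_p)^kx^0$ with Jensen's inequality. ∎

**Theorem 11.** *For integers $1\le j<q$, there are a system with $q$ sketches and $\sigma_\infty^2=\sigma_u^2=j/q$, and a starting point, such that every index sequence satisfies*
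$$\|x^k-x^*\|_B^2\ge\Big(1-\frac j{q-k}\Big)^k\|x^0-x^*\|_B^2\qquad\text{for }0\le k\le q-j .$$
*Consequently, there are no constants $K$ and $\kappa>1$ for which some rule guarantees the reduction $K\exp(-\kappa\sigma_\infty^2k)$ on all systems.*

*Proof.* Index the coordinates by the $j$-element subsets of $\{1,\dots,q\}$. Let $Z_i$ project onto the coordinates whose subset contains $i$, and start at the all-ones vector. We have $\sum_iZ_i=jI$, and all losses are equal at the start. Hence $\sigma_\infty^2=\sigma_u^2=j/q$.

After $k$ steps, each coordinate whose subset avoids the chosen indices still equals $1$. The fraction of such coordinates is at least
$$\binom{q-k}j\Big/\binom qj=\prod_{l=0}^{k-1}\Big(1-\frac j{q-l}\Big),$$
which gives the first claim. For the second, take $q=j^2$ and $k=Tj$ with $T$ a fixed integer. Then $k\sigma_\infty^2=T$, and the lower bound tends to $\exp(-T)$ as $j\to\infty$. Finally let $T\to\infty$. ∎

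**Remark.** The case $q=3$, $j=1$ is the Kaczmarz method for $A=I$, started at $(1,1,1)$. Proportional sampling gives $\|e^1\|^2=2$ and $\|e^2\|^2=1$, whereas [7, Theorem 11] would give $\mathbb E\|e^2\|^2\le2/3$. The variance estimate in that proof evaluates $\frac1q(\frac1q)^2$ as $q^{-2}$.

| Selection rule | Time constant $\Lambda$ | Shown in |
|---|---|---|
| Fixed distribution $p$ | $\sigma_p^{-2}-1$ | [8] |
| Uniform, for coordinate descent | $\frac12\sigma_u^{-2}+\frac q2-1$ | [12] |
| Max-distance | $\sigma_\infty^{-2}-1$; at least $\sigma_\infty^{-2}-4$ on some systems | [7]; Theorem 9 |
| Averaged-residual | $\frac{1+12\epsilon}2\sigma_\infty^{-2}+11\epsilon^{-7}q\log q$ | Theorem 5 |
| Look-ahead | $\frac1{2\gamma}(\sigma_\infty^{-1}+\sqrt\nu)^2$ | Theorem 7 |
| Any rule | at least $\frac1{2\gamma}\sigma_\infty^{-2}-1$ on some systems | Theorem 8 |

*Table 1: Upper and lower bounds for the update (1).*

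## 7 Implementation and computational complexity

With the precomputations of [7], updating $x^k$ and $R^k$ costs about $2\tau n+2\tau^2q$ flops per iteration. Algorithm 1 adds $O(\tau q)$ arithmetic operations, $O(q)$ evaluations of real powers, and $O(\tau q)$ storage. Its cost per iteration is therefore $O(\tau^2q+\tau n)$, the same order as for max-distance.

When $\tau\gg1$ or $n\gg q$, the added work is of lower order. The gain in iterations then carries over to the flops spent iterating. When $\tau=1$ and $n=O(q)$, we claim a gain only in iterations.

The choice between Algorithm 1 and max-distance can be made without knowing $\sigma$. Set $\sigma_0^{-2}=5(11\epsilon^{-7}q\log q+1)$. Run max-distance, and switch permanently to Algorithm 1 the first time that
$$\|R^k\|_\infty^2>\sigma_0^{-2}(1-\sigma_0^2)^k\|R^0\|_\infty^2 .$$
If $\sigma\ge\sigma_0$, then (2) and (3) show that the switch never occurs. If $\sigma<\sigma_0$, the asymptotic factor is at most $1-\sigma_0^2$ when there is no switch, and at most $(1+1/\Lambda)^{-1}$ when there is one. In this range $\Lambda+1\le0.8\sigma^{-2}+0.2\sigma_0^{-2}<\sigma^{-2}$. The combined rule thus always has asymptotic factor at most $1-\sigma^2$, and it has the rate of Theorem 5 for small $\sigma$.

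## 8 Summary of consequences for special cases

### 8.1 Adaptive Kaczmarz

Take $B=I$, and let each sketch select one row of a matrix $A$ with no zero rows. If $\bar A$ denotes $A$ with normalized rows, then
$$\sigma_\infty=\min_{0\ne v\in\operatorname{Range}(A^\top)}\frac{\|\bar Av\|_\infty}{\|v\|}.$$
Algorithm 1 costs $O(m+n)$ per iteration and has time constant $\frac{1+12\epsilon}{2}\sigma_\infty^{-2}+11\epsilon^{-7}m\log m$. The look-ahead rule has time constant at most $\frac12(\sigma_\infty^{-1}+\sqrt n)^2$, however many rows there are. The bound for Motzkin's method in [16] is $\sigma_\infty^{-2}-1$.

### 8.2 Adaptive coordinate descent

Let $A$ have full column rank, take $B=A^\top A$, and let $S_i$ be the $i$th column of $A$. If $\tilde A$ denotes $A$ with normalized columns, norm duality gives
$$\sigma_\infty^2=\mu_1:=\min_{y\ne0}\frac{\|\tilde Ay\|^2}{\|y\|_1^2}.$$
Algorithm 1 performs one exact coordinate minimization per iteration, at cost $O(n)$. Its time constant is $\frac{1+12\epsilon}{2\mu_1}+11\epsilon^{-7}n\log n$. The bound for the Gauss–Southwell rule in [15] is $\mu_1^{-1}-1$.

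## 9 Conclusions

On ill-conditioned systems, the best worst-case convergence factor of a selection rule for sketch-and-project is $1-\frac{2q}{q-1}\sigma_\infty^2$ to first order. The max-distance rule achieves only $1-\sigma_\infty^2$. A deterministic rule based on two moving averages comes arbitrarily close to doubling the max-distance rate, with the same update and the same order of cost per iteration.

## Appendix: Auxiliary lemmas

**Lemma 12.** *For $s>2$ and all arrays $c,c'$,*
$$\|J(c)\|_1\le q^{1/s}\|c\|_s,\qquad\|J(c)-J(c')\|_1\le s\,q^{2/s}\|c-c'\|_\infty .$$

*Proof.* Hölder's inequality gives $\sum_i\|c_i\|^{s-r}\le q^{r/s}\|c\|_s^{s-r}$ for $r=1,2$. The case $r=1$ is the first claim.

Write $\varphi=\frac12\|\cdot\|_s^2=\frac12\psi^{2/s}$, where $\psi(c)=\sum_i\|c_i\|^s$. The function $\varphi$ is convex, and it is twice continuously differentiable away from $0$. Because $2/s<1$, for $c\ne0$ and any array $g$,
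$$0\le \nabla^2\varphi(c)[g,g]\le\frac1s\psi(c)^{2/s-1}\nabla^2\psi(c)[g,g]\le(s-1)\sum_i\frac{\|c_i\|^{s-2}}{\|c\|_s^{s-2}}\|g_i\|^2\le s\,q^{2/s}\|g\|_\infty^2 .$$
Cauchy–Schwarz for this semidefinite form gives $|\nabla^2\varphi(c)[g,g']|\le s\,q^{2/s}\|g\|_\infty\|g'\|_\infty$. Take $g=c-c'$, integrate along the segment from $c'$ to $c$, and maximize over $\|g'\|_\infty\le1$. Segments through the origin are covered by the continuity of $J$. ∎

**Lemma 13.** *Let $\Lambda>0$. Let $(E_k)$ be nonnegative and nonincreasing, and let $(U_k)$ be nonnegative. Suppose that $U_0\le1.1(1+1/\Lambda)E_0$ and*
$$\max\{U_{k+1},E_k\}\le\Lambda(U_k-U_{k+1})\qquad\text{for all }k\ge0 .$$
*Then $E_k\le3(1+1/\Lambda)^{-k}E_0$ for all $k\ge0$.*

*Proof.* Put $\rho=1+1/\Lambda$ and $T=\lceil\Lambda\rceil$. The hypothesis gives $U_k\le\rho^{-k}U_0$.

If $k<T$, then $k<\Lambda$ and $\rho^k\le\exp(1)$. The claim follows from $E_k\le E_0$.

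If $k\ge T$, monotonicity and telescoping give
$$TE_k\le\sum_{j=k-T+1}^kE_j\le\Lambda U_{k-T+1}\le1.1\,\Lambda\rho^{T-k}E_0 .$$
Since $0\le T-\Lambda<1$, Bernoulli's inequality gives $\rho^{T-\Lambda}\le T/\Lambda$. Thus $\Lambda\rho^T\le T\exp(1)$, and the claim follows from $1.1\exp(1)<3$. ∎
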